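\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Pk}{\mathcal{P}_k}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\td}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Var}{Var}

\title{Polynomial phases and general transformation neural networks:\\ A factorization criterion for the width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

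\begin{abstract}
A neuron of a general transformation neural network (GTNN) applies its activation to the product of an affine function and a second factor, here a polynomial of degree $k$. We ask how wide a two-layer GTNN must be to approximate $\cos p$ and $\sin p$ under the Gaussian measure, for a given polynomial $p$ of degree $k+1$. We show that, for every $p$, the width is governed by one convex quantity: the least total weight $\nu_p(s)$ of products of lower-degree polynomials needed to reproduce $p$ within error $s$. When this weight is large, at least $\nu_p(s)^{c(1+s^2)}$ neurons are necessary, whatever the weights and the activation. ReLU networks attain a corresponding upper bound, and neither bound involves the dimension. Thus approximate factorization of the phase is the only way for such a target to be cheap. The main tool is a transference theorem, which finds a fixed model phase inside every phase that does not factorize while controlling the $L^2$ error.
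\end{abstract}

\section{Introduction}
Two-layer neural networks approximate some functions of many variables at a cost that does not depend on the dimension \citep{Barron}, and others only at exponential cost \citep{ES,Daniely}. One way to enlarge the first class is to put a nonlinear map inside each neuron. The general transformation neural networks (GTNNs) of \citet{WG} use the neuron $\sigma((w^\top x+b)\psi(x))$ with a trainable factor $\psi$. Affine, quadratic and trigonometric factors give their quadratic, cubic and trigonometric transformation networks (QTNNs, CTNNs and TTNNs).

\subsection{Motivation}
GTNNs were designed for oscillatory targets. One of the tests of \citet[Case 1.2]{WG} is the function $\sin(8\pi(|x|^2-1))$ on the five-dimensional ball. Their two-layer CTNN reaches a relative error of about $0.06$, while the errors of the two-layer QTNN, TTNN and ordinary network stay near $1$. The QTNN fails although its transformation has the same degree as the phase.

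A possible explanation is that the transformation of a GTNN is always a product, whereas $|x|^2$ is far from being one. If a phase $p$ is itself a product, then $\sin p$ is a univariate function of one transformation and is easy to approximate. Does any other property of a phase of the same degree make it easy? More precisely, can the necessary width be read off from $p$? The difficulty is that the weights are unrestricted, so large neurons may cancel and leave a function that resembles none of them.

\subsection{Our contribution}
Let $\psi$ have degree $k$ and $p$ have degree $k+1$. We introduce a factorization constant $\nu_p(s)$ and show that the logarithm of the least width for accuracy $\eps$ is governed by
\[
\Psi_p(\eps)=\sup_{s\ge\eps}\,(1+s^2)\log(1+\nu_p(s)).
\]
Theorem \ref{main} bounds it by $\Psi_p$ from both sides. The two bounds differ by a constant in the argument, a factor polylogarithmic in $\|p\|/\eps$, and an additive term that depends only on $\|p\|/\eps$. For phases of norm $\lambda$ that are far from all products, the width has the exact order $d^{\Theta(\lambda^2)}$ as the dimension $d$ grows. We also obtain a lower bound for emulating a single unfactorized neuron.

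\subsection{Related works and comparison}
Lower bounds for ordinary two-layer networks are known for specially structured targets. \citet{ES} allow arbitrary weights and use a radial target with a tailored measure, and \citet{VJOB} extend this approach to other targets and product measures. \citet{Daniely} treats functions of an inner product under a bound on the weights. See \citet{Prod} for recent results on product distributions. Closest to our setting, \citet{BGO} show that $\sin(4\pi\sqrt d\,|x|^2)$ needs $c\,2^{d/4}/B$ ridge functions of Gaussian norm at most $B$. \citet{FXW} separate quadratic from ordinary neurons, and \citet{Liao} compare networks that mix the two types with networks that use only one. In the other direction, \citet{HSSV} show that $d^{O(L^2/\eps^2)}$ ReLU neurons suffice for $L$-Lipschitz functions on the cube.

The present results differ in three respects.
\begin{itemize}
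\item \textbf{Every phase.} No symmetry or product structure is assumed, and the bounds are two-sided for each $p$.
\item \textbf{Polynomial neurons with arbitrary weights.} The lower bound covers sums of arbitrary continuous functions of several polynomials of degree $k$.
\item \textbf{An intrinsic parameter.} The dimension is replaced by a quantity that a semidefinite program computes from $p$.
\end{itemize}

Several ideas are borrowed. The factorization constant is a convex version of the strength of a polynomial \citep{AH}, and its dual norm is the eigenregularity parameter of \citet{DS}. The principle that a polynomial either factorizes or behaves randomly is familiar over finite fields \citep{GT}. The bound for our model phase is an $L^2$ form of the shifted partial derivative method of \citet{Kayal}, which was developed for exact polynomial identities; see also \citet{KS}. The transference theorem is a measure-theoretic counterpart of the universality of forms of high rank \citep{KZ}. Its proof uses Cram\'er's exponential tilting and the Malliavin--Stein method \citep{NP}. The upper bound ends with Maurey's sampling argument, as in \citet{Barron}.

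\subsection{Organization}
Section 2 defines the networks and the factorization constant. Section 3 gives the width bounds and applies them to QTNNs, TTNNs and CTNNs. Section 4 concludes, and the longer proofs are in Appendix A.

\section{Networks and the Factorization Constant}
Fix $k\ge1$ and put $K=k+1$. The positive constants $c$ and $C$ depend only on $k$ and may change from line to line. On $\R^d$, the norms $\|\cdot\|_\ell$ refer to the standard Gaussian measure $\gamma$, and $\|\cdot\|=\|\cdot\|_2$. We write $\Pk$ for the real polynomials of degree at most $k$, and $\sigma(t)=\max(t,0)$.

\subsection{Two-layer architectures}
A two-layer GTNN of order $k$ and width $M\ge1$ is a function
\begin{equation}\label{gtnn}
\phi(x)=a_0+\sum_{m=1}^M a_m\,\sigma\big((w_m^\top x+b_m)\psi_m(x)\big),\qquad \psi_m\in\Pk .
\end{equation}
Order $1$ gives the QTNN and order $2$ the CTNN. We allow complex $a_m$ and define
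\[
M_p(\eps)=\min\{M:\ \|\phi-e^{ip}\|\le\eps\ \text{for some $\phi$ of the form \eqref{gtnn}}\}.
\]
Approximating $e^{ip}$ amounts to approximating $\cos p$ and $\sin p$ by two real networks with a common hidden layer.

The lower bound holds for the larger class $\cN(M,r)$ of functions
\begin{equation}\label{class}
u=\sum_{i=1}^M g_i(q_{i1},\dots,q_{ir}),\qquad q_{ij}\in\Pk,\quad g_i:\R^r\to\mathbb C\ \text{continuous}.
\end{equation}
The network \eqref{gtnn} lies in $\cN(M,2)$, also when $\sigma$ is replaced by any continuous activation. A two-layer TTNN with $N$ frequencies per neuron lies in $\cN(M,N+1)$.

\subsection{The factorization constant}
Let $\Sym^K(\R^d)$ be the space of symmetric $K$-tensors with the Euclidean norm $|\cdot|$. For $T\in\Sym^K(\R^d)$, let $I(T)$ be the polynomial with leading part $\ip{T}{x^{\otimes K}}/\sqrt{K!}$ that is orthogonal to $\Pk$. The map $I$ is an isometry onto the $K$-th Wiener chaos. Every polynomial of degree at most $K$ has a unique form
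\begin{equation}\label{top}
p=I(P)+q_0,\qquad q_0\in\Pk .
\end{equation}
An \emph{atom} is a tensor $\sym(U\otimes V)$, where $U$ and $V$ are unit tensors of orders $j$ and $K-j$, with $1\le j\le k$. Let $\|\cdot\|_*$ be the norm whose unit ball is the convex hull of the atoms. Its dual norm is
\[
\kappa(T)=\max\{\ip{T}{F}:\ F\text{ is an atom}\},
\]
which is the largest spectral norm among the flattenings of $T$ into $d^j\times d^{K-j}$ matrices, $1\le j\le k$. The \emph{factorization constant} of $p$ at tolerance $s>0$ is
\begin{equation}\label{nu}
\nu_p(s)=\min\{\|P'\|_*:\ |P-P'|\le s\}.
\end{equation}
Modulo $\Pk$, an atom corresponds to a product of two polynomials of lower degree. For $k=1,2$ these products are the transformations of a QTNN and a CTNN. The minimum in \eqref{nu} is a nuclear norm problem, hence a semidefinite program. It vanishes for $s\ge|P|$.

\begin{lem}\label{proj}
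For $R>0$, every $P\in\Sym^K(\R^d)$ can be written as $P'+T$ with
\[
\|P'\|_*\le R,\qquad |T|\le|P|,\qquad \ip PT\ge|T|^2,\qquad \kappa(T)\le|P||T|/R .
\]
\end{lem}
\begin{proof}
Let $P'$ be the point of $\{\|\cdot\|_*\le R\}$ nearest to $P$. It maximizes $\ip T\cdot$ on this ball, so $\ip PT=|T|^2+R\kappa(T)$. Now use $\ip PT\le|P||T|$.
\end{proof}

\subsection{Polynomials of Gaussian variables}
We use three standard facts \citep{Janson,NP}, valid in any number of variables.
\begin{itemize}
\item \emph{Hypercontractivity.} If $Z$ has degree $j$, then $\|Z\|_\ell\le\ell^{j/2}\|Z\|$ for $\ell\ge2$. If also $Z\ge0$, then $\Pr(Z>t\,\E Z)\le C_j\exp(-c_jt^{2/j})$.
\item \emph{Integration by parts.} If $Z$ is in the $j$-th chaos, $j\ge1$, then $\E[Z\Phi]=j^{-1}\E\ip{\nabla Z}{\nabla\Phi}$ for every locally Lipschitz $\Phi$ whose gradient has polynomial growth.
\item \emph{Product formula.} The product of two elements of the $j$-th chaos has components only in the chaoses of order $2(j-i)$, $0\le i\le j$. The tensor of that component is a constant $c_{i,j}$ times the symmetrized contraction of the two tensors along $i$ indices.
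\end{itemize}

\begin{lem}\label{gauss}
Let $F,F'$ be symmetric $K$-tensors, $\Pi$ an orthogonal projection, and $\ell\ge1$ an integer. Then
\begin{align}
\big(\Var\ip{\Pi\nabla I(F)}{\nabla I(F')}\big)^{1/2}&\le C\kappa(F)|F'|,\label{var}\\
\|I(F)\|_{2\ell}^2&\le2\ell\,|F|\big(|F|+C\ell^K\kappa(F)\big).\label{mom}
\end{align}
\end{lem}
\begin{proof}
Apply the product formula to the partial derivatives and sum. The nonconstant components come from contractions of $F$ and $F'$ along $1,\dots,k$ indices, with $\Pi$ inserted in one contracted index. Each has norm at most $\kappa(F)|F'|$, which gives \eqref{var}.

For $X=I(F)$ and $\Gamma=|\nabla X|^2/K$, integration by parts gives $\E X^{2\ell}=(2\ell-1)\E[X^{2\ell-2}\Gamma]$. Hence $\|X\|_{2\ell}^2\le2\ell\|\Gamma\|_\ell$ by H\"older's inequality. Since $\E\Gamma=|F|^2$, \eqref{mom} follows from \eqref{var} and hypercontractivity.
\end{proof}

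\section{Approximation Property}
In this section $p$ is a real polynomial of degree at most $k+1$ on $\R^d$, and
\[
\|p\|\le\lambda,\qquad\lambda\ge2,\qquad0<\eps\le\eps_0,\qquad\Lambda=\lambda/\eps ,
\]
where $\eps_0$ is a sufficiently small constant depending only on $k$. The main result is the following.

\begin{thm}\label{main}
With $\Psi_p(\eps)=\sup_{s\ge\eps}(1+s^2)\log(1+\nu_p(s))$, we have
\[
c\,\Psi_p(C\eps)-C\lambda^2\log\Lambda\ \le\ \log M_p(\eps)\ \le\ C(\log\Lambda)^2\,\Psi_p(\eps/2)+\Lambda^C .
\]
In particular, for a family of phases of bounded norm in arbitrary dimensions, $\sup_pM_p(\eps)$ is finite for every $\eps>0$ if and only if $\sup_p\nu_p(s)$ is finite for every $s>0$.
\end{thm}

It follows from the more precise Theorems \ref{lower} and \ref{upper}.

\subsection{Lower bounds}
We start with a model phase on the torus $\T^n=(\R/2\pi\mathbb Z)^n$, equipped with its uniform probability measure:
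\[
H(\theta)=\sqrt{2/n}\,\sum_{j=1}^n\cos K\theta_j .
\]
The degree of a trigonometric polynomial is the largest $\ell^1$ norm of its frequencies. Define $\cN_\T(M,r)$ by \eqref{class}, with real trigonometric polynomials $q_{ij}$ of degree at most $k$.

\begin{lem}\label{torus}
Let $n\ge20^K$, $\alpha>0$ and $5(r+1)\alpha^2\le n^{1/(2K)}$. If $u\in\cN_\T(M,r)$ and $\|u-e^{i\alpha H}\|_{L^2(\T^n)}\le\min(\alpha,1)/8$, then
\[
M\ge c\min(\alpha,1)^4\,n^{(1+\alpha^2)/(10K)} .
\]
\end{lem}

The proof is in Appendix \ref{pftorus}. It relies on the product structure of $e^{i\alpha H}$, which a general phase does not have. The next theorem supplies that structure.

\begin{thm}[Transference]\label{transfer}
There are $A$ and $n_0$, depending only on $k$, with the following property. Let $n\ge n_0$ and $0\le\eta\le1/2$. Let $P,T\in\Sym^K(\R^d)$ satisfy $|P|\le n$, $|T|=1$ and $\kappa(T)\le n^{-A}$. Then for every Borel function $f\ge0$ on $\R^d$ there are $y\in\R$ and a map
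\[
x(\theta)=x_0+\sum_{j=1}^n(x_j\cos\theta_j+x_j'\sin\theta_j),\qquad x_j,x_j'\in\R^d,
\]
such that
\[
\int_{\T^n}f(x(\theta))\td\theta\le C\int f\td\gamma,
\qquad
\sup_\theta\big|I(P)(x(\theta))-y-\eta\ip PT H(\theta)\big|\le\frac1n .
\]
\end{thm}

The proof is in Appendix \ref{pftransfer}. A torus spanned by independent Gaussian vectors satisfies the first condition on average, but almost never the second. We tilt the law of the torus until the second condition holds, and show that the law of a random point of the torus is still dominated by $C\gamma$.

\begin{thm}\label{lower}
Let $s\ge C\eps$, and suppose that $\nu=\nu_p(s)\ge\Lambda^C$ and $r\le\nu^c$. If $u\in\cN(M,r)$ and $\|u-e^{ip}\|\le\eps$, then
\[
M\ge\nu^{\,c(1+s^2)} .
\]
\end{thm}
\begin{proof}
Write $p$ as in \eqref{top}. The function $\tilde u=e^{-iq_0}u$ lies in $\cN(M,r+1)$ and is within $\eps$ of $e^{iI(P)}$.

Apply Lemma \ref{proj} with $R=\nu/2$. The remainder has norm greater than $s$, by the definition of $\nu$. Normalizing it gives a unit tensor $T$ with
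\[
\ip PT>s,\qquad\kappa(T)\le2\lambda/\nu\le\nu^{-1/2}.
\]
In particular $s<\lambda$. Put $n=\lfloor\nu^{1/(2A)}\rfloor$ and $\alpha=s/2$. For suitable constants in the hypotheses, we have $n\ge\max(n_0,20^K,\Lambda)$ and $5(r+2)\alpha^2\le n^{1/(2K)}$.

Apply Theorem \ref{transfer} with $\eta=\alpha/\ip PT$ and $f=|\tilde u-e^{iI(P)}|^2$. Composition with $x(\theta)$ turns elements of $\Pk$ into trigonometric polynomials of degree at most $k$. Hence $e^{-iy}\tilde u\circ x\in\cN_\T(M,r+1)$, and
\[
\|e^{-iy}\tilde u\circ x-e^{i\alpha H}\|_{L^2(\T^n)}\le C\eps+1/n\le\min(\alpha,1)/8 ,
\]
because $\eps$ and $\eps/s$ are small. Lemma \ref{torus} gives $M\ge c\eps^4n^{(1+\alpha^2)/(10K)}$. The factor $c\eps^4$ is absorbed since $\nu\ge\Lambda^C$.
\end{proof}

\subsection{Upper bounds}
Let $\cB$ consist of the countable sums $F=\sum_lc_le^{iq_l}$, $q_l\in\Pk$, for which
\[
\|F\|_\cB=\inf\sum_l|c_l|(1+\|q_l\|)^2
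\]
is finite, the infimum being over all such representations. This Barron-type norm is submultiplicative, so $\|e^F\|_\cB\le\exp\|F\|_\cB$. The next lemma is proved in Appendix \ref{pfalg}.

\begin{lem}\label{alg}
\emph{(i)} For $F\in\cB$ and $M\ge1$, some linear combination of $M$ neurons $\sigma(q)$, $q\in\Pk$, is within $C\|F\|_\cB M^{-1/2}$ of $F$ in $L^2(\gamma)$.

\emph{(ii)} For $T\in\Sym^K(\R^d)$ and $0<h\le1$, there is a real $F\in\cB$ with $\|F\|_\cB\le Ch^{-2}\|T\|_*$ and $\|F-I(T)\|_\ell\le C\ell^{2k}h^2\|T\|_*$ for all $\ell\ge2$.
\end{lem}

\begin{thm}\label{upper}
Let $\eps/2=s_0<s_1<\dots<s_J=\lambda$ with $J\le\Lambda$. Then
\[
\log M_p(\eps)\le\Lambda^C+C\sum_{j=0}^{J-1}\big(Js_{j+1}^2+\log\Lambda\big)\log(1+\nu_p(s_j)).
\]
This bound is achieved with neurons $\sigma(q)$, $q\in\Pk$.
\end{thm}
\begin{proof}
Put $m_j=\lceil C_1(Js_{j+1}^2+\log\Lambda)\rceil$ with a large absolute constant $C_1$, and $\ell_j=Jm_j\le\Lambda^C$. Let $P_j$ attain $\nu_p(s_j)$, so that $P_J=0$. The difference $P_j-P_{j+1}$ has Euclidean norm at most $2s_{j+1}$ and $*$-norm at most $2\nu_p(s_j)$. Split it as $P_j'+T_j$ by Lemma \ref{proj}, with $R$ a sufficiently large fixed power of $\Lambda$. Then \eqref{mom} gives $\|I(T_j)\|_{2\ell_j}\le4s_{j+1}\sqrt{\ell_j}$, and
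\[
p=I(P-P_0)+q_0+I\Big(\sum_jP_j'\Big)+\sum_jI(T_j).
\]
By Lemma \ref{alg}(ii) there are real functions $F_*,F_j$ with
\begin{align*}
\big\|F_*-I\big(\textstyle\sum_jP_j'\big)\big\|&\le\eps/16,&\|F_*\|_\cB&\le\Lambda^C,\\
\|F_j-I(T_j)\|_{2\ell_j}&\le\eps/(16J),&\|F_j\|_\cB&\le\Lambda^C(1+\nu_p(s_j))^2 .
\end{align*}
Thus $\exp i(q_0+F_*+\sum_jF_j)$ is within $5\eps/8$ of $e^{ip}$.

Replace $e^{iF_j}$ by its Taylor polynomial $E_j=\sum_{l<m_j}(iF_j)^l/l!$. The pointwise error is at most $R_j=|F_j|^{m_j}/m_j!$, and
\[
\|R_j\|_{2J}=\|F_j\|_{2\ell_j}^{m_j}/m_j!\le\big(5e\,s_{j+1}\sqrt{J/m_j}\,\big)^{m_j}\le e^{-m_j}\le\eps/(16J).
\]
We have $|\prod_je^{iF_j}-\prod_jE_j|\le\prod_j(1+R_j)-1$. Expanding the product and using H\"older's inequality bounds the $L^2$ norm of the right side by $e^{\eps/16}-1\le\eps/8$. So $F=e^{iq_0}e^{iF_*}\prod_jE_j$ is within $3\eps/4$ of $e^{ip}$. Submultiplicativity and $\|q_0\|\le\lambda$ give
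\[
\log\|F\|_\cB\le\Lambda^C+2\sum_jm_j\log(1+\nu_p(s_j)).
\]
Finally, apply Lemma \ref{alg}(i) with accuracy $\eps/4$. The neuron $\sigma(q)$ has the form \eqref{gtnn} with $w=0$ and $b=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $s\ge C\eps$. If $\nu_p(s)\ge\Lambda^C$, use Theorem \ref{lower} with $r=2$. Otherwise $(1+s^2)\log(1+\nu_p(s))\le C\lambda^2\log\Lambda$, because $\nu_p(s)=0$ for $s\ge\lambda$. This proves the lower bound. For the upper bound, use Theorem \ref{upper} with $s_{j+1}=\min(2s_j,\lambda)$, so that $J\le C\log\Lambda$.
\end{proof}

\subsection{Applications}
For phases that are far from all products, the logarithmic gap disappears.

\begin{cor}\label{flat}
Let $p=I(P)$ with $|P|=\lambda\ge2$ and $\kappa(P)\le\lambda d^{-\vartheta}$, where $d^\vartheta\ge\lambda^C$. Then
\[
d^{\,c\vartheta\lambda^2}\le M_p(\eps_0)\le\exp(\lambda^C)\,d^{\,C\lambda^2}.
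\]
\end{cor}
\begin{proof}
If $|P-P'|\le\lambda/2$, then $\lambda^2/2\le\ip P{P'}\le\kappa(P)\|P'\|_*$. Hence $\nu_p(\lambda/2)\ge d^\vartheta$, and Theorem \ref{lower} applies. Slicing $P$ along one index gives $\|P\|_*\le\lambda\sqrt d$. Now use Theorem \ref{upper} with $J=1$.
\end{proof}

\subsubsection{Application to QTNNs and TTNNs}
For $k=1$, $P$ is a symmetric matrix and $\|\cdot\|_*$ is the nuclear norm, so $\nu_p$ is found by soft thresholding the eigenvalues. The neurons in Theorem \ref{upper} are then ordinary ReLU neurons. Hence, on every quadratic phase, ordinary networks, QTNNs, and TTNNs with at most $\nu^c$ frequencies per neuron all obey the same two bounds.

For the radial phase $p=\lambda(|x|^2-d)/\sqrt{2d}$, Corollary \ref{flat} applies with $\vartheta=1/2$. These networks need $d^{\Theta(\lambda^2)}$ neurons as $d\to\infty$. A CTNN needs at most $C\lambda^4$, by Lemma \ref{alg}(i) with $k=2$. This is the ordering seen in the experiment of Section 1.1, although our estimates do not cover $d=5$.

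\subsubsection{Application to CTNNs}
For $k=2$ we have $\kappa(P)=\max_{|w|=1}|P(w,\cdot,\cdot)|$. This equals $|P|/\sqrt d$ whenever the $d$ slices of $P$ are orthogonal and have equal norms. Examples are the cubic forms $\sum_jx_j^3$ and $\operatorname{tr}(XYZ)$, where $X,Y,Z$ are square matrices of variables. The corresponding phases of norm $\lambda$ cost a CTNN $d^{\Theta(\lambda^2)}$ neurons as $d\to\infty$, and at least $\exp(d^{c})$ neurons when $\lambda$ is a small power of $d$.

The same obstruction applies to a single unfactorized neuron, for every $k$.

\begin{cor}
Let $\|p\|=1$, $0<\delta\le c$, $s\ge C\sqrt\delta$ and $\nu_p(s)\ge\delta^{-C}$. Then there is $b\in\R$ such that every network \eqref{gtnn} within $\delta$ of $\sigma(p-b)$ has width at least $\nu_p(s)^{cs^2/\delta}$.
\end{cor}
\begin{proof}
Put $\lambda=c/\sqrt\delta$. Interpolate $e^{i\lambda t}$ linearly on $[-C,C]$ with step $c/\lambda$, and extend by constants. The result is $g(t)=c_0+\sum_{l\le C\lambda}c_l\sigma(t-b_l)$ with $\sum_l|c_l|\le C\lambda^2$. Chebyshev's inequality gives $\|g(p)-e^{i\lambda p}\|\le\eps_0/2$.

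If every $\sigma(p-b_l)$ has a $\delta$-approximation of width $M$, it follows that $M_{\lambda p}(\eps_0)\le C\lambda M$. Apply Theorem \ref{lower} to $\lambda p$ at tolerance $\lambda s$, using $\nu_{\lambda p}(\lambda s)=\lambda\nu_p(s)$, and absorb the factor $C\lambda$.
\end{proof}

\section{Conclusion}
For polynomial phases whose degree equals that of the transformation, the width of a two-layer GTNN is controlled from both sides by the factorization constant. Neither large cancelling weights nor a different activation can avoid the lower bound.

Some questions remain open. We do not know whether the factor $(\log\Lambda)^2$ in Theorem \ref{main} is necessary. The additive term $\Lambda^C$ makes that theorem most informative when $\nu_p$ is very large compared with $\Lambda$, and it does not give rates as $\lambda\to\infty$ in a fixed dimension. Finally, the transference argument uses the rotation invariance of $\gamma$, so the uniform measure on a cube would need another idea.

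\appendix
\section{Proofs for Lemmas and Theorems}

\subsection{Proof of Lemma \ref{torus}}\label{pftorus}
Norms in this subsection are those of $L^2(\T^n)$, and $e_\xi(\theta)=e^{i\xi\cdot\theta}$. For $S\subset\{1,\dots,n\}$, let $Q_S$ be the orthogonal projection onto the frequencies with $|\xi_j|\ge K$ for $j\in S$ and $\xi_j=0$ for $j\notin S$. We first show that, for $u\in\cN_\T(M,r)$ and $1\le m\le n$,
\begin{equation}\label{sparse}
\Big(\sum_{|S|=m}\|Q_Su\|\Big)^2\le e^2M\big(5(r+1)n^{k/K}\big)^m\|u\|^2 .
\end{equation}
By uniform approximation we may assume that the $g_i$ are smooth.

\emph{Step 1: shifted derivatives.} Put $\tau=n^{-1/K}\le1/20$, $Z=\sum_{b\in\mathbb Z}\tau^{|b|}$ and $Z_0=\sum_{|b|\le k}\tau^{|b|}$. Then $4Z_0\le5$ and $(Z/Z_0)^n\le(1+2\tau^K)^n\le e^2$. Let $w(0)=1$ and $w(b)=1/(2|b|)$ for $b\ne0$. Let $W$ be the Fourier multiplier with symbol $W(\xi)=\prod_jw(\xi_j)$.

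Consider the pairs $(S,\beta)$ in which $|S|=m$ and $\beta\in\{-k,\dots,k\}^n$ vanishes on $S$. With $\partial_S=\prod_{j\in S}\partial_j$, set
\[
\pi_\beta=\tau^{|\beta|_1}Z_0^{m-n},\qquad z_{S,\beta}=\frac{W(e_\beta\,\partial_Su)}{W(\beta)},\qquad y_{S,\beta}=e_\beta\,\frac{W\partial_SQ_Su}{\|W\partial_SQ_Su\|},
\]
omitting the sets $S$ with $Q_Su=0$. For each $S$ the weights $\pi_\beta$ sum to $1$. Any frequency of $y_{S,\beta}$ determines $S$ and $\beta$, so the $y_{S,\beta}$ are orthonormal. Since $W(\beta+\xi)=W(\beta)W(\xi)$ for $\xi$ supported on $S$,
\begin{equation}\label{diag}
\ip{z_{S,\beta}}{y_{S,\beta}}=\|W\partial_SQ_Su\|=2^{-m}\|Q_Su\| .
\end{equation}
For $t\in\mathbb Z$ let $h(t)=Z_0^{-1}\sum_{|b|\le k}\tau^{|b|}w(b+t)^2/w(b)^2$. Then $h(0)=1$, and $h(t)\le\frac14+8\sum_{b\ge1}b^2\tau^b\le\frac34$ for $t\ne0$. Parseval's identity gives
\begin{equation}\label{HS}
\sum_{S,\beta}\pi_\beta\|z_{S,\beta}\|^2\le\sum_\xi|\hat u(\xi)|^2\prod_{j=1}^n\big(h(\xi_j)+\xi_j^2w(\xi_j)^2\big)\le\|u\|^2 .
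\end{equation}

\emph{Step 2: a weighted dimension count.} By the chain rule, $\partial_Su$ is a combination of the functions $(\partial^\mu g_i)(q_{i1},\dots,q_{ir})$, $|\mu|_1\le m$, whose coefficients are trigonometric polynomials of degree at most $km$. There are at most $M(r+1)^m$ such functions, and they do not depend on $S$.

List the vectors $W\big(e_\zeta\,(\partial^\mu g_i)(q_{i1},\dots,q_{ir})\big)$, $\zeta\in\mathbb Z^n$, in order of increasing $|\zeta|_1$. Apply the Gram--Schmidt process and discard zero vectors. We obtain orthonormal vectors $f_l$ with labels $n_l=|\zeta|_1$, such that $\sum_l\tau^{n_l}\le M(r+1)^mZ^n$. Each $z_{S,\beta}$ lies in the span of the $f_l$ with $n_l\le|\beta|_1+km$, and for these $l$ we have $\pi_\beta\le\tau^{n_l-km}Z_0^{m-n}$.

Sum \eqref{diag} with the weights $\pi_\beta$. The Cauchy--Schwarz inequality, \eqref{HS} and Bessel's inequality give
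\[
4^{-m}\Big(\sum_{|S|=m}\|Q_Su\|\Big)^2\le\|u\|^2\sum_{S,\beta}\pi_\beta\sum_{n_l\le|\beta|_1+km}|\ip{f_l}{y_{S,\beta}}|^2\le\|u\|^2\tau^{-km}Z_0^{m-n}\sum_l\tau^{n_l}.
\]
This proves \eqref{sparse}.

\emph{Step 3: the model phase.} Write $\exp(i\alpha\sqrt{2/n}\cos Kt)=\chi_0+\chi(t)$, where $\chi_0$ is the mean. The frequencies of $\chi$ are nonzero multiples of $K$. As $\alpha\sqrt{2/n}\le1$, Taylor's formula shows that $\varrho=\|\chi\|^2=1-\chi_0^2$ lies in $[\alpha^2/(2n),\alpha^2/n]$. Expanding the product over the coordinates gives
\[
e^{i\alpha H}=\sum_S\varphi_S,\qquad Q_S\varphi_S=\varphi_S,\qquad\|\varphi_S\|^2=\varrho^{|S|}(1-\varrho)^{n-|S|}.
\]
Let $m_0=\lfloor\alpha^2/4\rfloor+1\ge(1+\alpha^2)/5$ and $\varphi=\sum_{|S|\ge m_0}\varphi_S$. The Paley--Zygmund inequality for the binomial distribution gives
\[
\|\varphi\|^2\ge\frac{n\varrho}{4(1+n\varrho)}\ge\frac{\min(\alpha,1)^2}{12}.
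\]
Hence $\|u-e^{i\alpha H}\|\le\|\varphi\|/2$, so that $|\ip u\varphi|\ge\|\varphi\|^2/2$ and $\|u\|\le2$. On the other hand, by \eqref{sparse},
\[
|\ip u\varphi|\le2e\sqrt M\sum_{m\ge m_0}\big(5(r+1)\alpha^2n^{-1/K}\big)^{m/2}\le4e\sqrt M\,n^{-m_0/(4K)}.
\]
Comparing the two estimates proves the lemma. \qed

\subsection{Proof of Theorem \ref{transfer}}\label{pftransfer}
We take $A$ large in terms of $k$, and then $n_0$ large.

\emph{Step 1: a random torus.} Put $D=2n+1$, $\rho=n^{-K-3}$ and $L=\rho^{-3K}$. Index the coordinates of $\R^D$ by $0,\dots,2n$, let $e_0$ be the first basis vector, and define the unit vectors
\[
\omega(\theta)=\big(\sqrt{1-n\rho^2},\ \rho\cos\theta_1,\ \rho\sin\theta_1,\ \dots,\ \rho\cos\theta_n,\ \rho\sin\theta_n\big).
\]
Let $G$ be a standard Gaussian $d\times D$ matrix. We will take $x(\theta)=G\omega(\theta)$ for a suitable value of $G$. Define $B\in\Sym^K(\R^D)$ by
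\[
\ip B{\omega^{\otimes K}}=\eta\rho^{-K}\sqrt{2/n}\,\sum_{j=1}^n\operatorname{Re}(\omega_{2j-1}+i\omega_{2j})^K .
\]
Then $\ip B{\omega(\theta)^{\otimes K}}=\eta H(\theta)$, $\ip B{e_0^{\otimes K}}=0$, and $v:=|B|^2\le C\rho^{-2K}$.

For $B'\in\Sym^K(\R^D)$, regard $T\otimes B'$ as a symmetric $K$-tensor on $\R^d\otimes\R^D$, so that $I(T\otimes B')$ is a polynomial in $G$. Its flattenings are Kronecker products, whence $\kappa(T\otimes B')\le n^{-A}|B'|$. Define a random tensor $Y_T\in\Sym^K(\R^D)$ by $\ip{Y_T}{B'}=I(T\otimes B')$, and define $Y_P$ likewise. For every unit vector $\omega$,
\begin{equation}\label{restr}
I(T)(G\omega)=\ip{Y_T}{\omega^{\otimes K}},\qquad I(P)(G\omega)=\ip{Y_P}{\omega^{\otimes K}} .
\end{equation}
We tilt the law of $G$ by the weight
\[
\mathcal W=\exp\big(\min(X,L)-v/2\big),\qquad X=I(T\otimes B).
\]
By \eqref{mom}, $\|X\|_{2L}^2\le4Lv$, so
\begin{equation}\label{tailX}
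\Pr(X\ge L)\le(4v/L)^L\le e^{-20L}.
\end{equation}
By hypercontractivity, every polynomial $Z\ge0$ of degree at most $4K$ in Gaussian variables satisfies
\begin{equation}\label{tailZ}
\Pr(Z>n^{A/2}\,\E Z)\le e^{-20L}.
\end{equation}

\emph{Step 2: the tilt produces the model phase.} Consider the random vector
\[
Y=\big(I(T)(Ge_0),\ D^{-K/2}Y_T,\ n^{-1}D^{-K/2}Y_P\big).
\]
Its coordinates lie in the $K$-th chaos, $\E|Y|^2\le3$, and
\[
\mu:=\E[XY]=\big(0,\ D^{-K/2}B,\ n^{-1}D^{-K/2}\ip PTB\big).
\]
Let $\Gamma=|\nabla X|^2/K$, and let $\Gamma_Y$ have coordinates $\ip{\nabla X}{\nabla Y_l}/K$. Their means are $v$ and $\mu$. By \eqref{var}, the polynomial $Z=(\Gamma-v)^2+|\Gamma_Y-\mu|^2$ has mean at most $Cn^{-2A}(v^2+v)\le n^{-3A/2}$.

For a smooth function $\varphi$ with $|\varphi|\le1$ and $|\nabla\varphi|\le1$, set
\[
g_\varphi(t)=e^{-t^2v/2}\,\E\big[e^{t\min(X,L)}\varphi(Y-t\mu)\big],\qquad0\le t\le1 .
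\]
Differentiate, write $\min(X,L)=X-(X-L)_+$, and integrate the factor $X$ by parts. With $\varphi$ and $\nabla\varphi$ evaluated at $Y-t\mu$, this gives
\[
g_\varphi'(t)=e^{-t^2v/2}\,\E\Big[e^{t\min(X,L)}\Big\{\big(t(\Gamma\one_{X<L}-v)-(X-L)_+\big)\varphi+(\Gamma_Y-\mu)\cdot\nabla\varphi\Big\}\Big].
\]
The expression in braces has $L^2$ norm at most $CL$. By \eqref{tailX} and \eqref{tailZ}, its modulus is at most $2n^{-A/2}$ outside an event of probability $2e^{-20L}$. That event contributes at most $CLe^{-9L}$. Therefore $|g_\varphi'|\le(g_1+1)/n$, where $g_1$ corresponds to $\varphi\equiv1$. Gronwall's inequality gives $g_1\le2$, and hence
\[
\big|\E[\mathcal W\varphi(Y-\mu)]-\E\varphi(Y)\big|\le3/n .
\]
Apply this with $\varphi\equiv1$ and with $\varphi(y)=1/(1+|y|^2)$, for which $\E\varphi(Y)\ge1/4$ by Jensen's inequality. For the event $\cG_1=\{|Y-\mu|\le4\}$ we obtain
\begin{equation}\label{mass}
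\E[\mathcal W\one_{\cG_1}]\ge\tfrac14-\tfrac1{17}-\tfrac6n\ge\tfrac16 .
\end{equation}
Since $|\omega(\theta)^{\otimes K}-e_0^{\otimes K}|\le2K\sqrt n\,\rho$, it follows from \eqref{restr} that on $\cG_1$, for all $\theta$,
\begin{align}
\big|I(T)(G\omega(\theta))-\eta H(\theta)\big|&\le5,\label{plantT}\\
\big|I(P)(G\omega(\theta))-I(P)(Ge_0)-\eta\ip PTH(\theta)\big|&\le1/n.\label{plantP}
\end{align}

\emph{Step 3: the tilt seen from one point.} Fix $\theta$, and write $\omega=\omega(\theta)$, $x=G\omega$ and $a=\eta H(\theta)$. The vector $x$ has law $\gamma$ and is independent of $G'=G(\mathrm{Id}-\omega\omega^\top)$. Decompose $B=\sum_{j=0}^KB_j$ orthogonally, where $B_j$ has degree $j$ in $\omega^\perp$. Then $B_0=a\,\omega^{\otimes K}$. For fixed $x$, the variable $X_j=I(T\otimes B_j)$ lies in the $j$-th chaos of $G'$. Put
\[
X'=\sum_{j\ge1}X_j=X-a\,I(T)(x),\qquad\Gamma'=\sum_{j\ge1}j^{-1}\ip{\nabla_{G'}X_j}{\nabla_{G'}X'} .
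\]
Integration by parts in $G'$ gives
\begin{equation}\label{stein}
\E[X'\Phi(X')\mid x]=\E[\Gamma'\Phi'(X')\mid x]
\end{equation}
for Lipschitz $\Phi$. In particular $\E\Gamma'=\E X'^2=v-a^2=:v'$. Let $V_\theta(x)=\E[(\Gamma'-v')^2\mid x]$. By \eqref{var}, $\E V_\theta\le Cn^{-2A}v^2$.

Suppose that $V_\theta(x)\le n^{-A}$. Applying \eqref{tailZ} conditionally on $x$, and then the Cauchy--Schwarz inequality, gives $\E[(\Gamma'-v'-1)_+\mid x]\le e^{-10L}$. Let $h(t)=\E[e^{t\min(X',2L)}\mid x]$. By \eqref{stein}, for $0\le t\le1$,
\[
h'(t)\le\E[X'e^{t\min(X',2L)}\mid x]\le t(v'+1)h(t)+e^{-8L}.
\]
Gronwall's inequality yields
\begin{equation}\label{mgf}
\E[e^{\min(X',2L)}\mid x]\le4e^{(v-a^2)/2}\qquad\text{whenever }V_\theta(x)\le n^{-A}.
\end{equation}

We need this last condition for all $\theta$ at once. The quantity $(\Gamma'-v')^2$ is a polynomial in $(\omega,G)$ of degree at most $C$. Conditioning on $G\omega$ amounts to replacing $G$ by $G\omega\omega^\top+\tilde G(\mathrm{Id}-\omega\omega^\top)$ and averaging over an independent copy $\tilde G$. Hence, for fixed $G$, the function $\theta\mapsto V_\theta(G\omega(\theta))$ is a nonnegative trigonometric polynomial of degree at most $C$. It has at most $D^C$ Fourier coefficients, each bounded by its mean, so
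\[
\sup_\theta V_\theta(G\omega(\theta))\le Z_*(G):=D^C\int_{\T^n}V_\theta(G\omega(\theta))\td\theta .
\]
The constant $C$ here does not depend on $A$. Thus $Z_*$ is a nonnegative polynomial of degree at most $4K$ with $\E Z_*\le n^{-3A/2}$. By \eqref{tailZ}, the event $\cG_2=\{Z_*\le n^{-A}\}$ fails with probability at most $e^{-20L}$.

\emph{Step 4: selection.} Let $\cG=\cG_1\cap\cG_2\cap\{X<L\}$. Since $\mathcal W\le e^L$, \eqref{mass} gives $\E[\mathcal W\one_\cG]\ge1/8$. Fix $\theta$ again. On $\cG$, \eqref{plantT} and $|a|\le\sqrt n$ give $X'\le2L$ and
\[
\mathcal W=\exp\big(a\,I(T)(x)+X'-v/2\big)\le\exp\big(a^2+5|a|-v/2\big)\,e^{\min(X',2L)} .
\]
Conditioning on $x$ and using \eqref{mgf}, we obtain
\[
\E\big[\mathcal W\one_\cG\,f(G\omega(\theta))\big]\le4\exp\big(\tfrac18H(\theta)^2+\tfrac52|H(\theta)|\big)\int f\td\gamma .
\]
The inequality $\int_\T e^{z\cos t}\td t\le e^{z^2/4}$ gives $\int e^{tH}\td\theta\le e^{t^2/2}$, so the set $\{|H|>z\}$ has measure at most $2e^{-z^2/2}$. Integrating the last display over $\theta$ therefore gives
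\[
\E\Big[\mathcal W\one_\cG\int_{\T^n}f(G\omega(\theta))\td\theta\Big]\le C\int f\td\gamma .
\]
Some $G\in\cG$ must then satisfy $\int f(G\omega(\theta))\td\theta\le8C\int f\td\gamma$. For this $G$, \eqref{plantP} is the second assertion, with $y=I(P)(Ge_0)$. \qed

\subsection{Proof of Lemma \ref{alg}}\label{pfalg}
(i) Taylor's formula with integral remainder reads
\[
e^{it}=\sigma(1)+i\sigma(t)-i\sigma(-t)-\int_0^\infty\big(e^{ib}\sigma(t-b)+e^{-ib}\sigma(-t-b)\big)\td b .
\]
For $q\in\Pk$ and $b>0$ we have $\|\sigma(\pm q-b)\|\le\min(\|q\|,\|q\|_6^3/b^2)$. By hypercontractivity, the integral of this bound over $b$ is at most $C\|q\|^2$. So $F$ is a mixture of $L^2$-normalized neurons with total variation at most $C\|F\|_\cB$. The average of $M$ independent samples from this mixture has mean squared error at most $C\|F\|_\cB^2/M$.

(ii) Consider an atom $\sym(U\otimes V)$. The chaos elements with tensors $\sym U$ and $\sym V$ have norm at most $1$. Their product has norm at most $C$, and its leading part is a fixed multiple of that of $I(\sym(U\otimes V))$. Hence $I(\sym(U\otimes V))=qq'+q''\cdot1$ with $q,q',q''\in\Pk$ of norm at most $C$. It follows that
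\[
I(T)=\sum_lc_lq_lq_l',\qquad q_l,q_l'\in\Pk,\quad\|q_l\|,\|q_l'\|\le1,\quad\sum_l|c_l|\le C\|T\|_* .
\]
Take $F=h^{-2}\sum_lc_l\sin(hq_l)\sin(hq_l')$. Each sine has $\cB$-norm at most $4$, which gives the first estimate. The second follows from hypercontractivity and
\[
\big|qq'-h^{-2}\sin(hq)\sin(hq')\big|\le h^2\big(|q|^3|q'|+|q||q'|^3\big)/6 . \qquad\qed
\]

\end{document}
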